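\documentclass[letterpaper,12pt]{amsart}
\usepackage{times}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\LAP}{\mathscr{L}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\gap}{\lambda_{\uparrow 2}}
\newcommand{\damp}{\lambda_{\downarrow 2}}

\begin{document}
\title[The Invisible Hand of Kirchhoff]{The Invisible Hand of Kirchhoff: a Short Proof of the Rabani--Schulman Bounds on Local Price Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How fast does t\^atonnement damp a small perturbation of prices? Rabani and Schulman answered this in terms of algebraic connectivity, for connected, circulation-free exchange markets with one good per participant and CES utilities with a common exponent in the gross substitutes range. We give a short, self-contained proof of their characterization and of their comparison bounds. It rests on one identity, valid at all positive prices: the value of the excess demand for a good is the net current into a node of an electrical network. The proof also lowers the dependence of the bounds on the disparity between goods to the best possible power.
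\end{abstract}
\maketitle

\section{Introduction}
News of a shortage travels through a market along its trading links, so the speed at which prices settle should reflect how those links are arranged. Rabani and Schulman~\cite{RS} made this precise for the class of Arrow--Debreu markets recalled in Section~\ref{sec:model}. They showed that proportional t\^atonnement, linearized at equilibrium, is a quadratic polynomial in a graph Laplacian, up to a diagonal change of basis. From this they bounded the rate of convergence, above and below, by the algebraic connectivity of the market.

Their proof has three stages. The first treats the equilibrium: uniqueness comes from monotonicity, while existence and detailed balance come from Brouwer's theorem on a specially chosen invariant set. The second computes the Jacobian of demand entry by entry, symmetrizes it, and recognizes the result as a polynomial in a matrix that is then shown to be a Laplacian. The third compares this Laplacian with simpler ones, using one estimate for the ratios of neighboring prices and another for the ratios of arbitrary prices.

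Our observation is that the Laplacian is present before anything is differentiated. At any positive prices $p$ there are explicit symmetric \emph{conductances} $W_{ij}(p)$ and \emph{voltages} $v_i(p)$ for which t\^atonnement reads exactly
\[ \dot p_j=\sum_i W_{ij}(p)\,\bigl(v_i(p)-v_j(p)\bigr). \]
This takes care of the first two stages together. Equilibrium means constant voltage, which gives detailed balance at once and is the fixed point equation of a contraction. Since all voltage differences vanish there, the linearization needs only the derivative of $v$, and the quadratic polynomial appears already factored. In the third stage we replace both price estimates by the fact that, at equilibrium, nobody buys more of a good than exists.

We obtain Proposition~1 and Theorems~2, 3, 5 and~7 of~\cite{RS} under their original hypotheses, with a smaller loss factor in Theorem~5(1). (Statement numbers and comparisons of proofs refer to the arXiv version. The application to noisy markets given there is a consequence of Proposition~1, and we do not revisit it.) Beyond calculus and the spectral theorem, we use only Banach's fixed point theorem and the Courant--Fischer formula.

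\subsection{Other related work}
We know of no proof of these bounds other than the one in~\cite{RS}. Several of our ingredients, however, are familiar in international trade, where this market is called the Armington model and the circulation-free condition is called quasi-symmetry. Allen, Arkolakis and Takahashi~\cite{AAT} show that under quasi-symmetry the exporter and importer terms of the gravity equation are proportional at equilibrium; see~\cite{AvW,AA} for symmetric trade costs. In our language this says that the voltage is constant. Contraction in logarithmic coordinates is also an established tool in that literature~\cite{AAL}, and Cao and Wang~\cite{CW} recently used a projective version to bound, from one side, the convergence rate of a discrete t\^atonnement. We therefore claim no novelty for the ideas in the proof of Theorem~\ref{thm:eq}.

Kleinman, Liu and Redding~\cite{KLR} linearize the Armington model in terms of two matrices, the expenditure shares $S$ and the income shares $T$. Their calculation amounts to the formula $T-I+\delta(TS-I)$ for our Jacobian. One could assemble another proof of Proposition~\ref{prop:exp} from that formula, an existence theorem, and the equality $T=S$ that follows from~\cite{AAT}. The electrical identity merges these steps and dispenses with differentiating the shares. That route would also leave the comparison bounds still to be proved.

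Finally, the symmetrization in Section~\ref{sec:model} is Kolmogorov's criterion for reversibility~\cite{Kelly}, and is used in~\cite{RS} too. The maximum principle for networks is classical~\cite{DoyleSnell}, and Lemma~\ref{lem:stab} is the usual comparison of Dirichlet forms~\cite{DSC}.

\section{The model}\label{sec:model}
There are $n\ge2$ participants. Participant $i$ owns the whole supply of good $i$, which by choice of units is $1$, and has utility $\bigl(\sum_j (c_{ij}x_{ij})^\rho\bigr)^{1/\rho}$, where $c_{ij}\ge0$ and $\rho\in(0,1)$. Put $\delta=\rho/(1-\rho)\in(0,\infty)$ and $C_{ij}=c_{ij}^\delta$. As in~\cite{RS}, we assume throughout that the market is
\begin{itemize}
\item \emph{connected}: the directed graph with arcs $\{(i,j):C_{ij}>0\}$ is strongly connected;
\item \emph{circulation-free}: $\prod_{t=1}^k C_{i_{t-1}i_t}=\prod_{t=1}^k C_{i_ti_{t-1}}$ for all $i_0,\dots,i_k$ with $i_k=i_0$.
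\end{itemize}
Every good is wanted by someone, who would have no optimal basket if it were free, so we consider only positive prices $p$. The demand of $i$ for good $j$, and the total demand for $j$, are
\begin{equation}\label{eq:demand}
d_{ij}(p)=\frac{p_i}{p_j}\cdot\frac{C_{ij}p_j^{-\delta}}{\sum_k C_{ik}p_k^{-\delta}},
\qquad d_j(p)=\sum_i d_{ij}(p).
\end{equation}
An \emph{equilibrium} is a price vector at which every $d_j$ equals $1$. Scaling a row of $C$ changes neither the demands nor the assumptions, so we take the least positive entry of each row to be $1$.

Each arc lies on a directed cycle, and so its reverse is also an arc. Thus the arcs form an undirected graph, possibly with loops. We write $i\sim j$ for its edges and $U$ for its $0/1$ adjacency matrix. Let $\psi_j$ be the product of the ratios $C_{i_{t-1}i_t}/C_{i_ti_{t-1}}$ along a walk from vertex $1$ to $j$. The choice of walk does not matter, since this product is $1$ on closed walks. Extending a walk by one edge shows that
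\[ A_{ij}:=\psi_iC_{ij}\quad\text{satisfies}\quad A_{ij}=A_{ji}. \]
We scale $\psi$ so that $\min_i\psi_i=1$. The two parameters of~\cite{RS} are the disparity $\tpsi=\max_i\psi_i$ and the largest row sum $\gamma=\max_i\sum_jC_{ij}$. Both are at least $1$, and
\begin{equation}\label{eq:A}
1\le A_{ij}\le\tpsi\gamma\qquad(i\sim j).
\end{equation}

\section{The dynamics and the results}
\subsection{Dynamics}
Proportional t\^atonnement is the system $\dot p_j=p_j(d_j(p)-1)$. We show in Section~\ref{sec:eq} that it has an equilibrium $r$, unique up to scale. In the coordinates $p_j=r_je^{\alpha_j}$ its linearization at $r$ is
\[ \dot\alpha=D\alpha,\qquad D_{ji}=\left.\frac{\partial d_j}{\partial\alpha_i}\right|_{\alpha=0}. \]
We write $\lambda_{\uparrow k}$ and $\lambda_{\downarrow k}$ for the $k$th smallest and $k$th largest eigenvalue. The spectrum of $D$ will turn out to be real, with a simple top eigenvalue $0$ that comes from scaling all prices. The \emph{damping rate} is the next eigenvalue, $\damp(D)$.

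\subsection{Results}
A \emph{weighting} is a symmetric matrix $X$ that is positive on the edges of the market and zero elsewhere. If its row sums are $s_i$, its Laplacian is $\LAP(X)=I-\bigl(X_{ij}/\sqrt{s_is_j}\bigr)_{ij}$. The Rayleigh quotient of $\LAP(X)$ at the vector $(\sqrt{s_i}\,z_i)_i$ is
\begin{equation}\label{eq:ray}
Q_X(z)=\frac{\sum_{i,j}X_{ij}(z_i-z_j)^2}{\sum_{i,j}X_{ij}(z_i^2+z_j^2)} .
\end{equation}
So the spectrum lies in $[0,2]$, and $0$ is a simple eigenvalue, belonging to constant $z$. Since the trace is at most $n$, we also have $\gap(\LAP(X))\le1+\frac1{n-1}$.

The \emph{market Laplacian} of~\cite{RS} is $L_C=I-\ell$, where
\begin{equation}\label{eq:ell}
\ell_{ij}=\sqrt{\frac{C_{ij}C_{ji}}{h_ih_j}},\qquad h_i=\sum_kC_{ik}(r_i/r_k)^\delta .
\end{equation}
Let
\[ q(\lambda)=-(1+2\delta)\lambda+\delta\lambda^2,\qquad B=\operatorname{diag}(\sqrt{r_1},\dots,\sqrt{r_n}). \]
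The following statements hold for every market of Section~\ref{sec:model} and every $\delta>0$.

\begin{prop}[Quadratic expansion; Proposition 1 of~\cite{RS}]\label{prop:exp}
$D=B^{-1}q(L_C)B$. In particular $\damp(D)=\damp(q(L_C))$.
\end{prop}

\begin{theorem}[Bounds on the damping rate; Theorems 2 and 3 of~\cite{RS}]\label{thm:main}
\[ q(\gap(L_C))\le\damp(D)\le\max\{q(\gap(L_C)),-2\}. \]
The lower bound is attained if $\gap(L_C)\le1/\delta$, as is always the case for $\delta\le1/2$, or if $\lambda_{\uparrow n}(L_C)\le1+\frac1{2\delta}$. If $C=U$ and all row sums of $U$ are equal, then $L_C=\LAP(U)$.
\end{theorem}

To pass from $L_C$ to more accessible Laplacians we use the inequality of~\cite[Lemma 4]{RS}.

\begin{lemma}[Change of weights]\label{lem:stab}
If $X,Y$ are weightings and $0<a\le Y_{ij}/X_{ij}\le b$ on all edges, then $\gap(\LAP(X))$ and $\gap(\LAP(Y))$ are within a factor $b/a$ of each other.
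\end{lemma}
\begin{proof}
Replacing $X$ by $Y$ multiplies the numerator and the denominator of Eq.~\eqref{eq:ray} by factors in $[a,b]$. Now apply the Courant--Fischer formula $\gap(\LAP(X))=\min_{\dim V=2}\max_{0\ne z\in V}Q_X(z)$.
\end{proof}

Put $\theta=1/(1+2\delta)$, and define weightings $E$ and $G$ by $E_{ij}=\sqrt{r_ir_j}$ and $G_{ij}=A_{ij}^\theta$ for $i\sim j$.

\begin{theorem}[Comparison bounds]\label{thm:comp}
Suppose that one of the following holds:
\begin{enumerate}
\item $X=U$ and $\nu\ge\tpsi^{\theta}\gamma^{1+\delta}$;
\item $X=E$ and $\nu\ge\gamma^{1+\delta}$;
\item $X=G$ and $\nu\ge\gamma^{1+\delta}$.
\end{enumerate}
Then, with $\mu=\gap(\LAP(X))$,
\[ q\Bigl(\min\Bigl\{\nu\mu,\;1+\frac1{2\delta},\;1+\frac1{n-1}\Bigr\}\Bigr)\le\damp(D)\le\max\{q(\mu/\nu),-2\}. \]
\end{theorem}

Theorem~5 of~\cite{RS} consists of Part~(1) with the larger value $\nu=\tpsi\gamma^{2+\delta}$, and Part~(2) with $\nu=\gamma^{1+\delta}$. The exponent $\theta$ cannot be lowered (Remark~\ref{rem:sharp}). Part~(3) is a by-product of the proof. It has the same loss as Part~(2), but does not require the equilibrium prices to be known.

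\section{Equilibrium: conductances, voltages and detailed balance}\label{sec:eq}
For positive prices $p$, define
\begin{equation}\label{eq:Wv}
W_{ij}(p)=\frac{A_{ij}}{(p_ip_j)^\delta},\qquad v_i(p)=\frac{p_i}{\sum_kW_{ik}(p)} .
\end{equation}
The matrix $W(p)$ is a weighting, and its $i$th row is proportional to $(C_{ij}p_j^{-\delta})_j$. So by Eq.~\eqref{eq:demand}, the payment from $i$ to $j$ is $p_jd_{ij}(p)=v_i(p)W_{ij}(p)$. Participant $j$ receives $p_jd_j(p)$ in total and pays out $p_j$. Subtracting gives the electrical identity
\begin{equation}\label{eq:K}
\boxed{\;p_j\bigl(d_j(p)-1\bigr)=\sum_iW_{ij}(p)\bigl(v_i(p)-v_j(p)\bigr).\;}
\end{equation}

\begin{theorem}[Theorem 7 of~\cite{RS}]\label{thm:eq}
There is exactly one price vector $r$ with $v_i(r)=1$ for all $i$, and the equilibria are its positive multiples. At equilibrium, $i$ pays $j$ as much as $j$ pays $i$.
\end{theorem}
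\begin{proof}
By Eq.~\eqref{eq:K}, prices with constant voltage are in equilibrium. Conversely, at an equilibrium, Eq.~\eqref{eq:K} shows that all neighbors of a vertex of maximum voltage share that voltage, so $v$ is constant by connectedness. Since $v(tp)=t^{1+2\delta}v(p)$, the equilibria are the positive multiples of the solutions of $v\equiv1$.

In the variables $y_i=\log p_i$, the equation $v\equiv1$ reads $y=F(y)$, where
\[ F_i(y)=\frac1{1+\delta}\log\sum_kA_{ik}e^{-\delta y_k}. \]
If each $y_k$ moves by at most $\varepsilon$, the sum changes by a factor between $e^{-\delta\varepsilon}$ and $e^{\delta\varepsilon}$, so $F_i$ moves by at most $\frac{\delta}{1+\delta}\varepsilon$. Thus $F$ is a contraction of $(\mathbb R^n,\|\cdot\|_\infty)$, and by Banach's theorem it has exactly one fixed point. At the corresponding prices $r$, the payment from $i$ to $j$ is $W_{ij}(r)$, which is symmetric.
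\end{proof}

Rescaling $r$ affects none of our statements, so we keep this normalization and write $W=W(r)$. This is the matrix of equilibrium payments, and its row sums are $r_i$. By Eq.~\eqref{eq:demand} we have $W_{ij}/r_i=C_{ij}(r_i/r_j)^\delta/h_i$. Multiplying by the same equation with $i$ and $j$ exchanged gives
\begin{equation}\label{eq:LW}
\ell_{ij}=\frac{W_{ij}}{\sqrt{r_ir_j}},\qquad\text{that is,}\qquad L_C=I-B^{-1}WB^{-1}=\LAP(W).
\end{equation}

\section{The dynamics in terms of the network of payments}
\subsection{Proof of Proposition~\ref{prop:exp}: the quadratic expansion}
Let $M=B^{-1}L_CB=I-B^{-2}W$, so that
\[ (Mz)_j=\frac1{r_j}\sum_iW_{ij}(z_j-z_i). \]
Fix $\alpha\in\mathbb R^n$, set $p_j=r_je^{\varepsilon\alpha_j}$, and let a prime denote the derivative at $\varepsilon=0$. In Eq.~\eqref{eq:K} the factors $d_j-1$ and $v_i-v_j$ vanish at $\varepsilon=0$, so only their derivatives contribute:
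\[ r_j(D\alpha)_j=\sum_iW_{ij}(v_i'-v_j'),\qquad\text{that is,}\qquad D\alpha=-Mv'. \]
Since $v_j(r)=1$, the logarithmic derivative of Eq.~\eqref{eq:Wv} gives
\[ v_j'=\alpha_j+\frac{\delta}{r_j}\sum_iW_{ij}(\alpha_i+\alpha_j)=(1+2\delta)\alpha_j-\delta(M\alpha)_j . \]
Therefore $D=-M\bigl((1+2\delta)I-\delta M\bigr)=q(M)=B^{-1}q(L_C)B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: bounds on the damping rate}
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of $L_C=\LAP(W)$. Those of $D$ are the numbers $q(\lambda_k)$. As $q(0)=0$ and $q(\lambda)\le-\lambda$ on $[0,2]$, we get $\damp(D)=\max_{k\ge2}q(\lambda_k)<0$.

The function $q$ is convex, has its minimum at $1+\frac1{2\delta}$, and satisfies $q(2)=-2$. So whenever $0\le a\le\lambda_2\le b$,
\begin{equation}\label{eq:sandwich}
q\bigl(\min\{b,1+\tfrac1{2\delta}\}\bigr)=\min_{[0,b]}q\le q(\lambda_2)\le\damp(D)\le\max_{[a,2]}q=\max\{q(a),-2\}.
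\end{equation}
Taking $a=b=\lambda_2$ proves the two bounds. They coincide when $\lambda_2\le1/\delta$, because $q(\lambda)+2=(2-\lambda)(1-\delta\lambda)$. If $\lambda_n\le1+\frac1{2\delta}$, then $q$ is decreasing on the spectrum, and again $\damp(D)=q(\lambda_2)$.

Finally, if $C=U$ has equal row sums, then $A=U$ and equal prices give equal voltages. So $r$ is constant, $W$ is a multiple of $U$, and $L_C=\LAP(U)$. \qed

\medskip
The spectral theorem for the symmetric matrix $q(L_C)$ now gives the damping rate its meaning. Every solution of $\dot\alpha=D\alpha$ with $\sum_ir_i\alpha_i(0)=0$ satisfies $\|B\alpha(t)\|_2\le e^{\damp(D)t}\|B\alpha(0)\|_2$ for $t\ge0$, with equality along an eigenvector for $\damp(D)$.

\section{Comparison theorems: the payments $W$ vs.\ the weightings $U$, $E$ and $G$}
We need just one estimate on the equilibrium. It appears in~\cite{RS}, where it is derived from an extremal argument on price ratios. Here we read it off from the supply constraint.

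\begin{lemma}\label{lem:ell}
If $i\sim j$ then $\gamma^{-1-\delta}\le\ell_{ij}\le1$.
\end{lemma}
\begin{proof}
The upper bound follows from Eq.~\eqref{eq:LW}, since $W_{ij}\le\min\{r_i,r_j\}$. For the lower bound, let $k\sim i$. At equilibrium $i$ buys at most one unit of good $k$, so
\[ 1\ge d_{ik}(r)=\frac{C_{ik}(r_i/r_k)^{1+\delta}}{h_i}\ge\frac{(r_i/r_k)^{1+\delta}}{h_i}. \]
Substituting into the definition of $h_i$ gives $h_i\le\gamma h_i^{\delta/(1+\delta)}$, that is, $h_i\le\gamma^{1+\delta}$. The same holds for $h_j$, so Eq.~\eqref{eq:ell} gives $\ell_{ij}\ge(h_ih_j)^{-1/2}\ge\gamma^{-1-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
On each edge, $W_{ij}=\ell_{ij}E_{ij}$ by Eq.~\eqref{eq:LW}, and $W_{ij}=A_{ij}E_{ij}^{-2\delta}$ by Eq.~\eqref{eq:Wv}. Eliminating $E_{ij}$ gives $W_{ij}^{1+2\delta}=A_{ij}\ell_{ij}^{2\delta}$. Thus
\[ \frac{W_{ij}}{U_{ij}}=A_{ij}^{\theta}\,\ell_{ij}^{1-\theta},\qquad
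\frac{W_{ij}}{E_{ij}}=\ell_{ij},\qquad
\frac{W_{ij}}{G_{ij}}=\ell_{ij}^{1-\theta}. \]
By Lemma~\ref{lem:ell}, the last two ratios vary over the edges by a factor of at most $\gamma^{1+\delta}$. By the same lemma and Eq.~\eqref{eq:A}, the first varies by a factor of at most $(\tpsi\gamma)^\theta\gamma^{(1+\delta)(1-\theta)}\le\tpsi^\theta\gamma^{1+\delta}$. In all three cases Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:gaps}
\mu/\nu\le\gap(L_C)\le\nu\mu .
\end{equation}
Now apply Eq.~\eqref{eq:sandwich} with $a=\mu/\nu$ and $b=\min\{\nu\mu,1+\frac1{n-1}\}$.
\end{proof}

\begin{remark}[on the exponent of $\tpsi$]\label{rem:sharp}
Rabani and Schulman use a chain with expensive ends to show, for $\delta=1$, that some dependence on $\tpsi$ is needed. A variant of their chain shows that $\theta$ is the right exponent for every fixed $\delta>0$.

Take the path on $-m,\dots,m$, with $m\ge2$ and no loops. On its edges let $C_{ij}=2$ if $|j|>|i|\ge1$, and $C_{ij}=1$ otherwise. A path is automatically circulation-free, and here $\gamma=3$, $\tpsi=2^{m-1}$ and $A_{ij}=2^{\min\{|i|,|j|\}}$ on edges. By symmetry, the vector $z_i=\operatorname{sign}(i)$ has mean zero when weighted by the row sums of $G$. The numerator of $Q_G(z)$ is $4$, and the two end edges contribute $8\tpsi^\theta$ to its denominator. So $\gap(\LAP(G))\le Q_G(z)\le\tpsi^{-\theta}$, and Theorem~\ref{thm:main} and Eq.~\eqref{eq:gaps} give
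\[ |\damp(D)|\le(1+2\delta)\gap(L_C)\le(1+2\delta)\,3^{1+\delta}\,\tpsi^{-\theta}. \]
The unweighted path has $\mu=\gap(\LAP(U))=1-\cos\frac{\pi}{2m}$, which is of order $m^{-2}$. Suppose Part~(1) held with $\nu=K\tpsi^{\eta}$, where $0\le\eta<\theta$ and $K\ge1$ depends only on $\gamma$ and $\delta$. Since $q(\lambda)\le-\lambda$ on $[0,2]$, it would give $|\damp(D)|\ge\mu\tpsi^{-\eta}/K$. This contradicts the last display for large $m$.
\end{remark}

\end{document}
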